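\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\Sym}{\mathsf{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The best constant in the $O(1/T)$ rate of stochastic gradient algorithms,\\
for every condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For smooth strongly convex functions with condition number $\kappa$ and
independent gradient noise of size $Q$, the best dimension-free constant
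in the rate $Q^2/(\mu T)$ is
$\frac{\kappa}{2(\kappa-1)}\arccos^2(1/\sqrt\kappa)$. The lower bound
holds for all randomized algorithms. The last iterate of stochastic
gradient descent (SGD) attains it, and is exactly minimax at finite $T$
over a wide range of parameters. If the noise is additive and identically
distributed, the best constant is strictly smaller, but it stays strictly
above the constant $1/2$ of empirical risk minimization.
\end{abstract}

\section{Introduction}
Let $f:\R^d\to\R$ be $\mu$-strongly convex with an $L$-Lipschitz
gradient. Let $\kappa=L/\mu>1$, and suppose that the minimizer satisfies
$\|x_*\|\le D$. At step $t=1,\dots,T$, an algorithm picks a point
$x_{t-1}$ and receives
\[
 \hat g_t=\nabla f(x_{t-1})+\delta_t,\qquad
 \E_{t-1}\delta_t=0,\qquad \|\delta_t\|\le Q .
\]
It then outputs a point $x_T$. An algorithm is any measurable, possibly
randomized, rule that knows $\mu,L,D,Q,T$. Its points lie in a ball
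$\calX$ around the origin, whose radius $R\ge2(D+Q/\mu)$ is arbitrary but
independent of $d$. The minimax risk is
\[
 \risk_T=\sup_d\ \inf_{\text{algorithms}}\ \sup_{f,\ \text{noise}}\
 \E f(x_T)-f(x_*).
\]

\citet{zhu13} gave high probability bounds under this noise condition.
With weights proportional to $t$, with or without acceleration, the
leading noise term is $2Q^2/(\mu T)$. For the last iterate and an
interior optimum it is $(\kappa/2)\,Q^2/(\mu T)$. The order $Q^2/(\mu T)$
is optimal \citep{ny83,agarwal12}, so what is left to improve is the
factor in front. Estimation of a mean shows that this factor is at least
$1/2$, which is the best earlier lower bound that we know for this class.

We determine the factor. Let
\[
 \omega=\arccos\frac1{\sqrt\kappa},\qquad
 C(\kappa)=\frac12\Big(\frac{\omega}{\sin\omega}\Big)^2 .
\]
Proposition~\ref{prop:sine} and Theorem~\ref{thm:lower} show that, for
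all values of the parameters,
\begin{equation}\label{eq:main}
 \Big(1+\frac{Q^2}{\mu^2D^2T}\Big)^{-1}C(\kappa)
 \ \le\ \frac{\mu T}{Q^2}\,\risk_T\ \le\
 \Big(1+\frac{L^2D^2}{Q^2T}\Big)C(\kappa).
\end{equation}
The function $C$ increases from $1/2$ at $\kappa=1$, through
$C(2)=\pi^2/16$, to $\pi^2/8$ at $\kappa=\infty$. For fixed $L,D,Q$, the
two sides agree asymptotically whenever $\kappa=o(\sqrt T)$. In the regime
$\kappa=\Theta(\sqrt T)$ that \citet{zhu13} singles out,
Theorem~\ref{thm:lower} gives $\risk_T$ exactly.

Our lower bounds also hold when the domain is the ball of radius $D$, so
they apply in the constrained setting of \citet{zhu13}. Our upper bounds
do not cover active constraints. The hard noise for
Eq.~\eqref{eq:main} is independent but not identically distributed, and
Section~\ref{sec:iid} shows that this distinction changes the answer.

\subsection*{Notation}
Norms are Euclidean, and $\E_{t-1}$ is the expectation given everything
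before the $t$-th answer. We write $q=1-1/\kappa=\sin^2\omega$. For step
sizes $\gamma\in(0,1/\mu)^T$, let
\[
 P_t=\prod_{\tau=t+1}^T(1-\mu\gamma_\tau),\qquad
 p_t=P_t-P_{t-1}=\mu\gamma_tP_t .
\]
Schedules correspond one to one to sequences $0<P_0<\dots<P_T=1$. The
cost of a schedule is
\[
 K(\gamma)=\frac{\mu D^2}{2}\,\frac{P_0^2}{1-qP_0^2}
 +\frac{Q^2}{2\mu}\sum_{t=1}^T\frac{p_t^2}{1-qP_t^2}.
\]

\section{Stochastic gradient descent without averaging}
\begin{algorithm}[ht]
\caption{SGD, last iterate}\label{alg:sgd}
\begin{algorithmic}[1]
\STATE Start from $x_0=0$.
\FOR{$t=1,\dots,T$}
\STATE $x_t=x_{t-1}-\gamma_t\hat g_t$.
\ENDFOR
\STATE Return $x_T$.
\end{algorithmic}
\end{algorithm}

The cost $K(\gamma)$ is the exact worst case of Algorithm~\ref{alg:sgd}.

\begin{thm}\label{thm:sgd}
Let $0<\gamma_t\le1/L$ for all $t$. Then Algorithm~\ref{alg:sgd} stays in
$\calX$ and satisfies $\E f(x_T)-f(x_*)\le K(\gamma)$. For every
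$\theta>0$,
\[
 \Pr\{f(x_T)-f(x_*)\ge(1+\sqrt{2\theta})^2K(\gamma)\}\le e^{-\theta}.
\]
If $d>T$, there is an instance with independent noise on which
$f(x_T)-f(x_*)=K(\gamma)$ surely.
\end{thm}

We first apply this to the last-iterate schedule of \citet{zhu13}. The
factor $\kappa/2$ in that bound can be lowered to about
$\frac14\ln\kappa$ for large $\kappa$, and no further.

\begin{prop}\label{prop:harmonic}
Let $\gamma_t=\frac1{\mu(t+\kappa)}$ and
$A(\kappa)=\ln(\sqrt\kappa+\sqrt{\kappa-1})/(2\sqrt q)$. Then
\[
 K(\gamma)\le\frac{\kappa LD^2}{2T^2}
 +\Big(A(\kappa)+\frac12\Big)\frac{Q^2}{\mu T},\qquad
 \lim_{T\to\infty}\frac{\mu T}{Q^2}K(\gamma)=A(\kappa).
\]
\end{prop}

A better schedule comes from the substitution $\sqrt q\,P_t=\sin\phi_t$.
Informally, the sum in $K(\gamma)$ becomes
$q^{-1}\sum_t(\phi_t-\phi_{t-1})^2$ with $\phi_T=\omega$, so the angles
should be equally spaced.

\begin{prop}\label{prop:sine}
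Let $\phi_t=\omega\frac{t+\kappa}{T+\kappa}$ and
$\gamma_t=\frac1\mu\big(1-\frac{\sin\phi_{t-1}}{\sin\phi_t}\big)$. Then
$0<\gamma_t\le1/L$ and
\[
 K(\gamma)\le C(\kappa)\Big(\frac{Q^2}{\mu T}+\frac{\kappa LD^2}{T^2}\Big).
\]
\end{prop}

\begin{remark}
The closest result is that of \citet{gs26}, who found the exact worst
case of SGD without strong convexity. Their formula is the limit of
$K(\gamma)$ as $\mu\to0$, and \citet{cr26} extended it to proximal steps.
We adapt two devices from \citet{gs26}: an auxiliary sequence, related to
the moving comparator of \citet{zg25}, and a sum of Huber functions with
one new noise coordinate per step. For constant steps, the first term of
$K(\gamma)$ appears in \citet{thg17}. Last-iterate bounds of order
$\ln(T)/T$ for the present class are given by \citet{lz24}.
\end{remark}

\section{A lower bound for all algorithms}
No weighting scheme, momentum or adaptive rule improves on the constant of
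Proposition~\ref{prop:sine}, even if it only has to succeed with a small
probability. The schedule $\gamma^*$ below is found by a search over one
scalar; see Eq.~\eqref{eq:shoot}.

\begin{thm}\label{thm:lower}
There is a schedule $\gamma^*\in(0,1/\mu)^T$ with the following
properties.
\begin{enumerate}
\item Let $\epsilon>0$ and let $d$ be large enough. For every algorithm
there is an instance, with independent noise vectors that do not depend
on the queries, on which
\[
 \Pr\{f(x_T)-f(x_*)\ge(1-\epsilon)K(\gamma^*)\}\ge1-\epsilon .
\]
This remains true if the algorithm is also told $f$ at each query point.
\item $\displaystyle \risk_T\ge K(\gamma^*)\ge
 C(\kappa)\frac{Q^2}{\mu T}\Big(1+\frac{Q^2}{\mu^2D^2T}\Big)^{-1}$.
\item If $LD\le Q$, or if $2(LD/Q)^2\le\kappa\le T/6$, then
$\gamma_t^*\le1/L$ for all $t$. In these cases $\risk_T=K(\gamma^*)$, and
Algorithm~\ref{alg:sgd} with $\gamma^*$ is exactly minimax.
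\end{enumerate}
\end{thm}

The hard function depends on $T+1$ hidden directions. The $T$ answers
span only a hyperplane in their span, and the output cannot leave that
hyperplane by much. The proof bounds the normal vector of the hyperplane,
whatever the queries were.

\begin{remark}
The optimality results of \citet{gs26} and \citet{cr26} compare step
sizes within SGD, for $\mu=0$. \citet{zzx26} obtained the constant
$\pi^2/8$ for the best average of the projected subgradient method with
steps $a/(\mu t)$ on nonsmooth functions. That number is the limit of
$C(\kappa)$ as $\kappa\to\infty$. Theorem~\ref{thm:lower} covers every
finite $\kappa$ and every algorithm.
\end{remark}

\section{A note on identically distributed noise}\label{sec:iid}
Let $\risk_T^{\rm iid}$ be the minimax risk when the $\delta_t$ are
i.i.d.\ and do not depend on the queries. Equivalently, the losses are
$F(x,\xi)=f(x)+\ip{\xi}{x}$ with i.i.d.\ samples $\xi_t=\delta_t$.

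One might expect the constant $1/2$ here. The minimizer $\hat x$ of the
empirical risk satisfies $\nabla f(\hat x)=-\frac1T\sum_t\delta_t$, so
\[
 \E f(\hat x)-f(x_*)\le\frac{\E\|\nabla f(\hat x)\|^2}{2\mu}\le\frac{Q^2}{2\mu T}.
\]
Averaged SGD matches it asymptotically on each fixed, sufficiently regular
problem \citep{pj92}. No gradient algorithm matches it uniformly.

\begin{thm}\label{thm:iid}
Fix $\mu,D,Q$. For every $\kappa>1$,
\[
 \frac12+\frac q8\le
 \sup_{\zeta>0}\Big\{\frac{\zeta}{1-e^{-2\zeta}}-\frac{\zeta^2}{2q}\Big\}
 \le\liminf_{T\to\infty}\frac{\mu T}{Q^2}\risk_T^{\rm iid}
 \le\limsup_{T\to\infty}\frac{\mu T}{Q^2}\risk_T^{\rm iid}<C(\kappa).
\]
As $\kappa\to1$, the lower and upper limits both equal
$\frac12+\frac q8+O(q^2)$, whereas $C(\kappa)=\frac12+\frac q6+O(q^2)$.
\end{thm}

The supremum exceeds $0.68$ for large $\kappa$. We do not determine the
i.i.d.\ constant at a fixed $\kappa$.

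\section{Proofs}
The upper bounds rest on the potential in Lemma~\ref{lem:step}. The lower
bounds combine the deterministic Lemma~\ref{lem:normal} with the random
rotation in Lemma~\ref{lem:rot}.

Rescaling $x$ by $\mu/Q$ and $f$ by $\mu/Q^2$, we assume $\mu=Q=1$. Then
$L=\kappa$, and $D$ stands for $\mu D/Q$. Let $\ell=\kappa-1=\kappa q$,
so that $1+1/\ell=1/q$. Given a schedule, let
\begin{equation}\label{eq:r}
 r_0=\frac{DP_0}{1-qP_0^2},\qquad r_t=\frac{p_t}{1-qP_t^2}\quad(t\ge1),
 \qquad k_t=\tfrac12(1-qP_t^2)\,r_t^2 .
\end{equation}
Then $K(\gamma)=\sum_{t=0}^Tk_t$. With $\sin\phi_t=\sqrt q\,P_t$ and
$\phi_t\in(0,\omega]$, we also have
\begin{equation}\label{eq:angles}
 K(\gamma)=\frac1{2q}\bigg[D^2\tan^2\phi_0
 +\sum_{t=1}^T\Big(\frac{\sin\phi_t-\sin\phi_{t-1}}{\cos\phi_t}\Big)^2\bigg].
\end{equation}

All hard instances have the same form. Let $e_0,e_1,\dots$ be the standard
basis of $\R^d$. For $T\le N<d$ and $\rho,c_0,\dots,c_N\ge0$, let
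\begin{equation}\label{eq:hard}
 \varphi(y)=\frac12\|y-De_0\|^2+\sum_{j=0}^NH_{c_j}\big(\ip{e_j}{y-De_0}\big),
 \qquad
 H_c(s)=\max_{|u|\le c}\Big\{us-\rho|u|-\frac{u^2}{2\ell}\Big\}.
\end{equation}
The function $H_c$ is even, convex and nonnegative, and it vanishes on
$[-\rho,\rho]$. Its derivative is $\ell$-Lipschitz and bounded by $c$.
So $\varphi$ is $1$-strongly convex and $\kappa$-smooth, with minimum $0$
at $De_0$.

When proving upper bounds we translate so that $x_*=0$, $f(0)=0$ and
$\|x_0\|\le D$. Then $h=f-\frac12\|\cdot\|^2$ is convex, $\ell$-smooth and
nonnegative. The function
\[
 \psi(v)=\sup_y\Big\{h(v+y)-\frac\ell2\|y\|^2\Big\}
\]
is convex and nonnegative, and $\psi(0)=0$. For an auxiliary point $v_t$,
define
\[
 z_t=\frac{P_t(x_t-qv_t)}{1-qP_t^2},\qquad
 V_t=\psi(v_t)+\frac q2\|v_t\|^2+\frac{1-qP_t^2}2\|z_t\|^2 .
\]
Since $P_T=1$, every choice of $v_T$ gives
\begin{equation}\label{eq:end}
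 V_T=\psi(v_T)+\frac\ell2\|x_T-v_T\|^2+\frac12\|x_T\|^2\ge f(x_T).
\end{equation}

\begin{lem}\label{lem:step}
Consider step $t$ of Algorithm~\ref{alg:sgd}, with all step sizes in
$(0,1/\kappa]$. Given any $v_{t-1}$ with $\psi(v_{t-1})<\infty$, let
\begin{align*}
 \eta_t&=\nabla f(x_{t-1})-\frac{z_{t-1}}{P_{t-1}},&
 \alpha_t&=\frac{p_tP_{t-1}}{1-P_{t-1}^2},\\
 v_t&=v_{t-1}+p_tz_{t-1}-\frac{\alpha_t}{\ell}\eta_t,&
 \tilde z_t&=z_{t-1}-\frac{p_t-P_t\alpha_t/\kappa}{1-qP_t^2}\,\eta_t .
\end{align*}
Let $\tilde V_t$ be $V_t$ with $\tilde z_t$ in place of $z_t$. Then
$z_t=\tilde z_t-r_t\delta_t$ and
\[
 V_t=\tilde V_t-p_t\ip{\tilde z_t}{\delta_t}+k_t\|\delta_t\|^2,\qquad
 \tilde V_t\le V_{t-1}-\frac{\alpha_t}{4\ell}\|\eta_t\|^2 .
\]
\end{lem}

\begin{proof}
Drop the index $t-1$ from $x,v,z,P$ and the index $t$ from
$p,\gamma,\alpha,\eta$. Let $a=\alpha/\kappa$ and $s=v_t-v$. Since
$p\le1-P$, we have $0<\alpha\le1/2$. By definition,
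\[
 x=qv+(1/P-qP)z,\qquad \nabla f(x)=z/P+\eta .
\]
Using $(1-\gamma)/P=1/P_t$, we get
\[
 x_t-qv_t=(1/P_t-qP_t)z-(\gamma-a)\eta-\gamma\delta_t .
\]
This proves the formulas for $z_t$ and $V_t$.

Let $u=\nabla h(x)=\eta+qPz-qv$ and $\bar v=x-u/\ell$. Then
$\bar v-v=(1/P-P)z-\eta/\ell$, so $s=\alpha(\bar v-v)$. The concave
problem that defines $\psi(\bar v)$ is solved by $y=u/\ell$. Using the
same $y$ for $\psi(v)$, and the convexity of $h$, gives
$\psi(v)\ge\psi(\bar v)+\ip{u}{v-\bar v}$. Hence
\[
 \psi(v_t)\le(1-\alpha)\psi(v)+\alpha\psi(\bar v)\le\psi(v)+\ip us .
\]
With $M=P_t^2/(1-qP_t^2)\le\kappa$, it follows that
\begin{align}
 \tilde V_t-V_{t-1}
 &\le\ip{\eta+qPz}{s}+\frac q2\|s\|^2
  +\frac{1-qP_t^2}2\|\tilde z_t\|^2-\frac{1-qP^2}2\|z\|^2\nonumber\\
 &=\Big(-\frac\alpha\ell+\frac{\alpha a}{2\ell}
  +\frac M2(\gamma-a)^2\Big)\|\eta\|^2 .\label{eq:square}
\end{align}
The equality holds because the coefficient of $\|z\|^2$ is
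$qPp+\frac q2p^2-\frac q2(P_t^2-P^2)=0$, and that of $\ip z\eta$ is
$p-Pa-pa-(p-P_ta)=0$.

Since $a\le1/2$, it remains to show that $M(\gamma-a)^2\le\alpha/\ell$.
If $\gamma<a$, the left side is at most $\kappa a^2\le\alpha/\ell$.
Suppose that $\gamma\ge a$. From
$\alpha/P^2=\alpha+\gamma/(1-\gamma)$ and $\alpha\gamma\le a$,
\[
 \frac\alpha M=\gamma(1-\gamma)+a-\alpha\gamma(2-\gamma)\ge(1-\gamma)(\gamma-a).
\]
Thus $M(\gamma-a)^2\le\alpha\gamma/(1-\gamma)\le\alpha/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
We have $\|x_t-x_*\|\le(1-\gamma_t)\|x_{t-1}-x_*\|+\gamma_t$. So the
iterates stay within $\max\{D,1\}$ of $x_*$, and hence in $\calX$.

Start Lemma~\ref{lem:step} from $v_0=0$, so that $V_0\le k_0$. The lemma
gives $\E_{t-1}V_t\le V_{t-1}+k_t$. By Eq.~\eqref{eq:end},
$\E f(x_T)\le K:=K(\gamma)$.

For the tail we use a backward induction on the moment generating
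function, as \citet{zhu13} does. Since $\psi\ge0$, we have
$p_t^2\|\tilde z_t\|^2\le4k_t\tilde V_t$. For $\lambda>0$, Hoeffding's
lemma gives
\[
 \E_{t-1}e^{\lambda V_t}\le\exp\{\lambda(1+2\lambda k_t)V_{t-1}+\lambda k_t\}.
\]
Fix $\lambda<1/(2K)$ and let
$\lambda_t=\lambda/(1-2\lambda\sum_{s>t}k_s)$. Then
$\lambda_t(1+2\lambda_tk_t)\le\lambda_{t-1}$, so
\[
 \ln\E e^{\lambda V_T}\le\sum_{t=0}^T\lambda_tk_t\le\frac{\lambda K}{1-2\lambda K}.
\]
Markov's inequality with $2\lambda K=\sqrt{2\theta}/(1+\sqrt{2\theta})$
proves the tail bound.

For the equality, take $f=\varphi$ with $N=T$, $\rho=0$ and
$c_t=qP_tr_t$, and let $\delta_t=\pm e_t$ with independent fair signs.
Coordinate $t$ of $x_\tau-x_*$ is zero for $\tau<t$. We claim that its
absolute value is $r_t/P_\tau-c_t$ for $\tau\ge t$. At $\tau=t$ this
number is $\gamma_t$, or $D$ if $t=0$, as required. It is always at least
$c_t/\ell$, so the coordinate stays where $H_{c_t}$ has slope $\pm c_t$,
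and the claim follows by induction. At $\tau=T$ the coordinate contributes
\[
 \tfrac12(r_t-c_t)^2+c_t(r_t-c_t)-\frac{c_t^2}{2\ell}
 =\frac{r_t^2}2-\frac{c_t^2}{2q}=k_t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:harmonic}]
Here $P_t=(t+\kappa)/(T+\kappa)$. So $k_0\le\kappa^2D^2/(2T^2)$ and
$k_T=\kappa/(2(T+\kappa)^2)\le1/(2T)$. The quantity
$(T+\kappa)\sum_{0<t<T}k_t$ is a left Riemann sum over $[P_1,1]$ of the
increasing function $1/(2(1-qs^2))$. The integral of this function over
$[0,1]$ is $A(\kappa)$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sine}]
Here $P_t=\sin\phi_t/\sin\omega$, so Eq.~\eqref{eq:angles} applies. Since
$\sin\phi/\phi$ decreases,
$\gamma_t\le1-\phi_{t-1}/\phi_t=1/(t+\kappa)$. Let
$\Delta=\omega/(T+\kappa)$. Because $\tan\phi_t\le\sqrt{\kappa-1}$,
\[
 \frac{\sin\phi_t-\sin\phi_{t-1}}{\cos\phi_t}
 =\sin\Delta+(1-\cos\Delta)\tan\phi_t
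 \le\Delta\Big(1+\frac\kappa T\Big)=\frac\omega T .
\]
Also $\cos\phi_0\ge1-2\phi_0/\pi\ge T/(T+\kappa)$, so
$\tan\phi_0\le\omega\kappa/T$. Substitute both bounds into
Eq.~\eqref{eq:angles}, and note that $C(\kappa)=\omega^2/(2q)$.
\end{proof}

We turn to the lower bounds. Let $\Pi$ be the orthogonal projection onto
$\spn(e_0,\dots,e_N)$.

\begin{lem}\label{lem:normal}
Let $r_0,\dots,r_T$ be any nonnegative numbers with
\begin{equation}\label{eq:growth}
 r_t=Dr_0+\sum_{s=0}^{t-1}c_sr_s\qquad(1\le t\le T).
\end{equation}
Let $y_0,\dots,y_T\in\R^d$ and $b_t=y_{t-1}-\nabla\varphi(y_{t-1})+e_t$.
Suppose that
\begin{equation}\label{eq:near}
 \dist\big(\Pi y_t,\spn(b_1,\dots,b_t)\big)\le\rho\qquad(0\le t\le T).
\end{equation}
Then
\[
 \varphi(y_T)\ge B-\rho\sum_{t=0}^T(r_t+c_t),\qquad\text{where}\quad
 B=Dr_0-\sum_{t=0}^T\Big(\frac{r_t^2}2-c_tr_t+\frac{c_t^2}{2q}\Big).
\]
\end{lem}

\begin{proof}
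We show by induction that
\[
 b_t=e_t+De_0-\sum_{s=0}^{t-1}u_{ts}e_s\qquad\text{with }|u_{ts}|\le c_s .
\]
The earlier vectors $b_s$ lie in $\spn(e_0,\dots,e_{t-1})$. By
Eq.~\eqref{eq:near}, coordinates $t,\dots,N$ of $y_{t-1}$ therefore lie in
$[-\rho,\rho]$, where $H_c'$ vanishes. This gives the stated form.

Define $\nu=\sum_{t=0}^T\nu_te_t$ by $\nu_0=r_0$ and
$\nu_t=-D\nu_0+\sum_{s<t}u_{ts}\nu_s$. Then $\nu$ is orthogonal to every
$b_t$, and $|\nu_t|\le r_t$ by Eq.~\eqref{eq:growth}. Let
$a_t=|\ip{e_t}{y_T-De_0}|$. By Eq.~\eqref{eq:near} at time $T$,
\[
 \sum_{t=0}^Tr_ta_t\ge\ip{\nu}{De_0-\Pi y_T}\ge Dr_0-\rho\sum_{t=0}^Tr_t .
\]
Taking $u=c_t$ in Eq.~\eqref{eq:hard} gives
\[
 \frac{a_t^2}2+H_{c_t}(a_t)
 \ge\frac{a_t^2}2+c_ta_t-\rho c_t-\frac{c_t^2}{2\ell}
 \ge r_ta_t-\frac{(r_t-c_t)^2}2-\frac{c_t^2}{2\ell}-\rho c_t .
\]
Sum over $t$ and use $1+1/\ell=1/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
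\emph{The schedule.} Given $P_0\in[0,1]$, let $r_0=DP_0/(1-qP_0^2)$. For
$t\ge1$, define $r_t$ and then $P_t$ by
\begin{equation}\label{eq:shoot}
 r_t=Dr_0+\sum_{s=0}^{t-1}qP_sr_s^2,\qquad P_t-P_{t-1}=r_t(1-qP_t^2).
\end{equation}
The second equation has a unique root in $[P_{t-1},q^{-1/2})$, which
depends continuously on $P_0$. If $P_0=0$ then $P_T=0$. If $P_0>0$ the
sequence increases strictly, so $P_0=1$ gives $P_T>1$. Hence some
$P_0\in(0,1)$ gives $P_T=1$. Let $\gamma^*$ be the corresponding schedule.
Then Eq.~\eqref{eq:r} holds, and so does Eq.~\eqref{eq:growth} with
$c_t=qP_tr_t$.

We check that $B=K(\gamma^*)$. From the definitions,
\[
 B-K(\gamma^*)=Dr_0-\sum_{t=0}^Tr_t^2(1-qP_t).
\]
Write $r_t^2(1-qP_t)=r_t^2(1-qP_t^2)-c_tr_t(1-P_t)$, and extend the first
part of Eq.~\eqref{eq:shoot} to $t=T+1$. Then
\[
 r_t^2(1-qP_t)=
 \begin{cases}
 Dr_0-r_1(1-P_0),&t=0,\\
 r_t(1-P_{t-1})-r_{t+1}(1-P_t),&t\ge1 .
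 \end{cases}
\]
The sum telescopes to $Dr_0$, as required.

\emph{Part 1.} Take $N=T$, and choose $\rho>0$ with
$\rho\sum_t(r_t+c_t)\le\epsilon K(\gamma^*)$. For an orthogonal matrix
$U$, consider the instance
\[
 f(x)=\varphi(U^\top x),\qquad \delta_t=\varepsilon_tUe_t,
\]
where the $\varepsilon_t$ are independent fair signs. It is admissible for
each fixed $U$. Now draw $U$ from the Haar measure, and condition on the
signs and on the random bits of the algorithm. Changing the signs of the
columns $Ue_1,\dots,Ue_T$ preserves both $f$ and the law of $U$. We may
therefore assume that $\delta_t=-Ue_t$.

With $y_t=U^\top x_t$, the answers are $\hat g_t=x_{t-1}-Ub_t$ and
$f(x_{t-1})=\varphi(y_{t-1})$. The vector $b_t$ lies in the range of $\Pi$
and is a function of $y_{t-1}$. So Lemma~\ref{lem:rot} applies, and for
large $d$ Eq.~\eqref{eq:near} holds with probability at least
$1-\epsilon$. On that event Lemma~\ref{lem:normal} gives
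$f(x_T)\ge(1-\epsilon)K(\gamma^*)$. By Fubini's theorem, the same
probability bound holds for some fixed $U$.

\emph{Part 2.} Letting $\epsilon\to0$ gives $\risk_T\ge K(\gamma^*)$. In
Eq.~\eqref{eq:angles}, $\tan\phi_0\ge\phi_0$ and
$\sin\phi_t-\sin\phi_{t-1}\ge(\phi_t-\phi_{t-1})\cos\phi_t$. Since
$\phi_T=\omega$, the Cauchy--Schwarz inequality gives
\[
 K(\gamma^*)\ge\frac1{2q}\Big[D^2\phi_0^2+\sum_{t=1}^T(\phi_t-\phi_{t-1})^2\Big]
 \ge\frac{\omega^2}{2q\,(T+D^{-2})}.
\]

\emph{Part 3.} For $1\le t<T$, the relation $r_{t+1}=r_t(1+qP_tr_t)$ reads
\[
 \frac{p_{t+1}}{p_t}=\frac{(1-qP_tP_{t-1})(1-qP_{t+1}^2)}{(1-qP_t^2)^2}.
\]
If $p_{t+1}\ge p_t$, then $P_tP_{t-1}+P_{t+1}^2>2P_t^2$. The right side is
then less than $1$ by the AM--GM inequality, a contradiction. So $p_t$
decreases, and so does $\gamma_t^*=p_t/P_t$. Since
$r_1=D^2P_0/(1-qP_0^2)^2$,
\[
 \gamma_1^*=\frac{r_1(1-qP_1^2)}{P_1}\le\frac{D^2}{1-qP_0^2}
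 \le\min\{\kappa D^2,\ D^2+2K(\gamma^*)\}.
\]
The first hypothesis says that $\kappa D\le1$, which gives
$\kappa\gamma_1^*\le1$. The second says that
$2\kappa^2D^2\le\kappa\le T/6$. Bounding $K(\gamma^*)\le\risk_T$ by
Theorem~\ref{thm:sgd} and Proposition~\ref{prop:sine}, we get
\[
 \kappa\gamma_1^*\le\frac12+\frac{\pi^2}4\cdot\frac16\cdot\frac{13}{12}<1 .
\]
In both cases Theorem~\ref{thm:sgd} gives $\risk_T\le K(\gamma^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
\emph{The lower bound.} For $\zeta,\beta>0$, take $c_0=0$,
$c_1=\dots=c_N=\zeta/T$, $r_0=\beta/(DT)$ and
$r_t=(\beta/T)(1+\zeta/T)^{t-1}$. Then Eq.~\eqref{eq:growth} holds. Let
$f(x)=\varphi(U^\top x)$, and let the $\delta_t$ be i.i.d.\ uniform on
$\{\pm Ue_1,\dots,\pm Ue_N\}$. With probability at least $1-T^2/N$, the
$T$ indices drawn are distinct. Signed permutations of these $N$ columns
preserve $f$ and the law of $U$. On that event we may thus assume
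$\delta_t=-Ue_t$ and argue as in Part~1 above. Letting $d\to\infty$, then
$N\to\infty$ and $\rho\to0$, gives $\risk_T^{\rm iid}\ge B$. As
$T\to\infty$,
\[
 TB\to\beta e^{\zeta}-\frac{\beta^2(e^{2\zeta}-1)}{4\zeta}-\frac{\zeta^2}{2q}.
\]
Maximizing over $\beta$ gives the expression in the theorem. Finally,
$\zeta/(1-e^{-2\zeta})=\frac\zeta2(1+\coth\zeta)\ge\frac12(1+\zeta)$, and
$\zeta=q/2$ gives $\frac12+\frac q8$.

\emph{The strict upper bound.} Write $|X|=(\E\|X\|^2)^{1/2}$. In this
part, constants depend only on $\kappa$ and $D$. Run the schedule of
Proposition~\ref{prop:sine}, and suppose that $T\,\E f(x_T)\to C(\kappa)$
along some sequence of horizons and i.i.d.\ instances. We derive a
contradiction.

Let $\sigma=|\delta_1|\le1$ and $n=\lfloor T/2\rfloor$. Let $\Sym$ average
a function of $\delta_1,\dots,\delta_n$ over all permutations of its
arguments. It is an orthogonal projection in $L^2$. For $\lambda\in[0,1]$,
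the point $v'=v_n-\lambda(v_n-\Sym v_n)$ is a convex combination of
vectors with the law of $v_n$. Hence $\E\psi(v')\le\E\psi(v_n)$. As a
function of $v_n$, the rest of $V_n$ is quadratic, with gradient
$q(v_n-P_nz_n)$ and Hessian at most $\ell I$. Apply Lemma~\ref{lem:step}
up to time $n$, replace $v_n$ by $v'$, and continue to time $T$. This gives
\begin{equation}\label{eq:swap}
 \E f(x_T)\le k_0+\sigma^2\sum_{t=1}^Tk_t
 -\frac1{4\ell}\sum_{t=1}^n\alpha_t|\eta_t|^2
 -\lambda qJ+\frac{\lambda^2\ell}2|v_n|^2,
\end{equation}
where $J=\E\ip{v_n-P_nz_n}{v_n-\Sym v_n}$. The case $\lambda=0$ and
Proposition~\ref{prop:sine} force $\sigma\to1$ and
$\sum_{t\le n}\alpha_t|\eta_t|^2=o(1/T)$.

For $1\le t\le n$ we have $p_t=\Theta(1/T)$, $P_{t-1}=\Theta(t/T)$,
$\alpha_t=\Theta(t/T^2)$ and $\E V_{t-1}=O(t/T^2)$. So $|z_{t-1}|$ and
$|v_{t-1}|$ are $O(\sqrt t/T)$, and therefore $|x_{t-1}|$ and $|\eta_t|$
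are $O(t^{-1/2})$. Fix a small $\tau>0$. Use this bound for $t\le\tau T$
and the Cauchy--Schwarz inequality for the other terms:
\[
 \sum_{t\le n}|\eta_t|\le O(\sqrt{\tau T})
 +\Big(\sum_{\tau T<t\le n}\alpha_t^{-1}\Big)^{1/2}o(T^{-1/2})
 =O(\sqrt{\tau T})+o(\sqrt T).
\]
As $\tau$ is arbitrary, the sum is $o(\sqrt T)$. In the recursions for
$z_t$ and $v_t$, the coefficients of $\eta_t$ are $O(1/T)$ for $t\le n$.
Also $|z_0|=O(1/T)$. Up to errors that are $o(T^{-1/2})$ in $L^2$,
uniformly in $t\le n$, we thus have
\[
 z_t=-\sum_{s=1}^tr_s\delta_s,\qquad
 v_n=-\sum_{s=1}^nr_s(P_n-P_s)\delta_s,\qquad
 v_n-P_nz_n=\sum_{s=1}^nr_sP_s\delta_s .
\]
On such sums, $\Sym$ replaces each coefficient by the mean of the
coefficients. Moreover $Tr_s=\omega/(\sqrt q\cos\phi_s)+o(1)$ uniformly.
Hence $T|v_n|^2=O(1)$ and
\[
 TJ\to-\frac{\omega^2}{2q^2}\operatorname{Cov}
 \Big(\tan\phi,\ \frac{\sin(\omega/2)-\sin\phi}{\cos\phi}\Big),
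 \qquad\phi\text{ uniform on }[0,\omega/2].
\]
The first function increases strictly. The second has derivative
$(\sin(\omega/2)\sin\phi-1)/\cos^2\phi<0$. So the limit of $TJ$ is
positive. A small fixed $\lambda$ in Eq.~\eqref{eq:swap} now gives
$\limsup T\,\E f(x_T)<C(\kappa)$, a contradiction.

\emph{The expansion at $\kappa=1$.} Now constants depend only on $D$. Let
$\ell\le1/4$ and run SGD with $\gamma_t=1/t$. With
$m_t=-\frac1t\sum_{s\le t}\delta_s$,
\[
 x_t=m_t-\frac1t\sum_{s=0}^{t-1}\nabla h(x_s).
\]
By induction, $\|x_t\|\le\max\{D,2\}$, so the iterates stay in $\calX$.
Likewise $|x_t|\le(2+D)/\sqrt t$, and so $|x_t-m_t|=O(\ell/\sqrt t)$.

Let $u_t=\nabla h(m_t)$, $\beta_t=\E\ip{u_t}{m_t}\ge0$ and
$\bar h=\E h(m_T)$. Then $\E\ip{u_t}{-\delta_s}$ equals $\beta_t$ for
$s\le t$, by symmetry, and equals $0$ for $s>t$. Expanding
$f=\frac12\|\cdot\|^2+h$ at $x_T$ gives
\begin{equation}\label{eq:expand}
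 \E f(x_T)\le\frac1{2T}+\bar h-\frac1{T^2}\sum_{t=1}^{T-1}t\beta_t
 +O\Big(\frac{\ell^2}T+T^{-3/2}\Big).
\end{equation}
We use the inequality
$h(y)\ge h(x)+\ip{\nabla h(x)}{y-x}+\frac1{2\ell}\|\nabla h(y)-\nabla h(x)\|^2$
\citep[Theorem~2.1.5]{nesterov04}, with $(x,y)=(m_t,0)$ and with
$(x,y)=(m_T,m_t)$. Note that $\E\ip{u_T}{m_t-m_T}=0$. Bessel's inequality
gives $|u_t|^2\ge t\beta_t^2$ and $|u_t-u_T|^2\ge(T-t)\beta_T^2$. So for
all $t\le T$,
\[
 \bar h\le\beta_t-\frac{t\beta_t^2+(T-t)\beta_T^2}{2\ell}.
\]
Let $b=\min\{\beta_t,\beta_T\}$. Use the last bound at index $t$ if
$b=\beta_t$, and at index $T$ otherwise. In both cases
\[
 \bar h\le b-\frac{Tb^2}{2\ell}\le\frac b2+\frac\ell{8T}
 \le\frac{\beta_t}2+\frac\ell{8T}.
\]
Insert this lower bound on $\beta_t$ into Eq.~\eqref{eq:expand}, and use
$\bar h\le\ell/(2T)$. The result is
$\limsup T\,\E f(x_T)\le\frac12+\frac\ell8+O(\ell^2)$, and
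$\ell=q+O(q^2)$. The expansion of $C(\kappa)$ follows from
$\omega=\arcsin\sqrt q$.
\end{proof}

\appendix
\section*{Supporting lemma}
Random rotations are a standard way to extend a lower bound to all
randomized algorithms; see \citet{ws16}. We prove the version used above.

\begin{lem}\label{lem:rot}
Let $d>2T$, let $U$ be a Haar distributed orthogonal $d\times d$ matrix,
and let $\Pi$ be a fixed orthogonal projection of rank $N+1$. Suppose that
the products
\[
 U^\top x_0,\ Ub_1,\ U^\top x_1,\ \dots,\ Ub_T,\ U^\top x_T
\]
are revealed in this order, and that each $x_t$ and $b_t$ is a measurable
function of the earlier products. Assume $\|x_t\|\le R$ and $\Pi b_t=b_t$.
Then, for $\rho>0$, the points $y_t=U^\top x_t$ satisfy
Eq.~\eqref{eq:near} with probability at least
\[
 1-\frac{(T+1)(N+1)}{d-2T}\Big(1+\frac{R^2}{\rho^2}\Big).
\]
\end{lem}

\begin{proof}
Let $S_t=\spn(y_0,\dots,y_{t-1},b_1,\dots,b_t)$, which has dimension at
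most $2t$. If $W$ is orthogonal and fixes $S_t$ pointwise, then replacing
$U$ by $UW$ changes none of the products revealed before $y_t$. Given
those products, the law of $y_t$ is therefore invariant under all such
$W$.

Let $w_t$ be the normalized component of $y_t$ in $S_t^\perp$, or $0$ if
that component vanishes. When it is nonzero, $w_t$ is conditionally
uniform on the unit sphere of $S_t^\perp$. Thus
$Z=\sum_{t=0}^T\|\Pi w_t\|^2$ satisfies $\E Z\le(T+1)(N+1)/(d-2T)$.

The nonzero $w_t$ are orthonormal. By induction, $y_t=b+w$ for some
$b\in\spn(b_1,\dots,b_t)$ and $w\in\spn(w_0,\dots,w_t)$. Since
$(I-\Pi)w=(I-\Pi)y_t$ has norm at most $R$,
\[
 \|\Pi w\|^2\le Z\|w\|^2\le Z\big(\|\Pi w\|^2+R^2\big).
\]
If $Z\le\rho^2/(\rho^2+R^2)$, this gives
$\|\Pi y_t-b\|=\|\Pi w\|\le\rho$ for every $t$. Markov's inequality
completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2012)]{agarwal12}
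A.~Agarwal, P.~L. Bartlett, P.~Ravikumar and M.~J. Wainwright.
Information-theoretic lower bounds on the oracle complexity of stochastic
convex optimization. \emph{IEEE Trans. Inform. Theory}, 58, 2012.

\bibitem[Condat and Richt\'arik(2026)]{cr26}
L.~Condat and P.~Richt\'arik. Exact last-iterate bounds and optimal
stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

\bibitem[Grimmer and Shen(2026)]{gs26}
B.~Grimmer and Q.~Shen. Exact theory and optimal stepsizes for stochastic
gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

\bibitem[Liu and Zhou(2024)]{lz24}
Z.~Liu and Z.~Zhou. Revisiting the last-iterate convergence of stochastic
gradient methods. \emph{ICLR}, 2024. arXiv:2312.08531.

\bibitem[Nemirovski and Yudin(1983)]{ny83}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency
in Optimization}. Wiley, 1983.

\bibitem[Nesterov(2004)]{nesterov04}
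Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer,
2004.

\bibitem[Polyak and Juditsky(1992)]{pj92}
B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation
by averaging. \emph{SIAM J. Control Optim.}, 30, 1992.

\bibitem[Taylor et~al.(2017)]{thg17}
A.~B. Taylor, J.~M. Hendrickx and F.~Glineur. Smooth strongly convex
interpolation and exact worst-case performance of first-order methods.
\emph{Math. Program.}, 161, 2017.

\bibitem[Woodworth and Srebro(2016)]{ws16}
B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing
composite objectives. \emph{NIPS}, 2016.

\bibitem[Zamani and Glineur(2025)]{zg25}
M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in
subgradient methods. \emph{SIAM J. Optim.}, 35, 2025.

\bibitem[S.~Zhu(2013)]{zhu13}
S.~Zhu. Stochastic gradient descent algorithms for strongly convex
functions at $O(1/T)$ convergence rates. arXiv:1305.2218, 2013.

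\bibitem[Z.~Zhu et~al.(2026)]{zzx26}
Z.~Zhu, Y.~Zhang and Y.~Xia. Minimax strong duality and sharp convex-hull
limits for the projected subgradient method. arXiv:2611.36204, 2026.
\end{thebibliography}
\end{document}
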